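# Hard Bargains in Fine-Tuning Games: Universality and Complexity with Many Specialists

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fine-tuning game of Laufer, Kleinberg and Heidari, a generalist and $n$ domain specialists agree on a revenue share for each domain and then invest in a technology in turn. For simple costs and revenues, the Pareto-optimal agreements and several bargaining solutions are known explicitly. We show that little of this structure extends. First, let revenue equal performance, let costs be convex, and allow a specialist's cost to depend on the quality of the base model. With ties broken toward higher performance, every closed subset of $[1/4,1/2]^n$ containing the equal split is the Pareto set of such a game. For explicitly tabulated games of this kind, the generalist's favorite bargain can be found in polynomial time. For each of the model's six other solutions, deciding whether it induces the generalist's top performance level is as hard as the existential theory of the reals. Second, keep the original quadratic costs and let revenue be a monotone step function. It is then weakly NP-hard to decide whether any bargain benefits every player, and under the Exponential Time Hypothesis the time required is exponential in $n$.

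## 1 Introduction

A general-purpose AI model earns much of its revenue after other firms have adapted it. How much each firm invests depends on how that revenue will be divided. Laufer, Kleinberg and Heidari [1], henceforth LKH, model this process as a *fine-tuning game*. The firms bargain over revenue shares, a generalist builds a base model, and each specialist improves it for one domain.

LKH show that the Pareto-optimal bargains form an interval when there is one specialist and utilities are unimodal. For quadratic costs they derive several bargaining solutions in closed form. With a separate share for each domain, they give algorithms for the bargain that is best for the generalist and for the bargain that maximizes total profit. For general functions they propose a numerical search whose cost grows exponentially with the number of players, and they ask for further results at that level of generality.

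Two assumptions underlie the closed forms: revenue equals performance, and a specialist's cost depends only on the size of its improvement. Together they make the generalist's investment depend only on the sum of its shares. We ask what happens when either assumption is removed.

Our main result is a **universality theorem**. Keep revenue equal to performance, but let the quality of the base model affect the cost of improving it. We require convex costs, and we require that a better base model make adaptation no more expensive. A single owner of all the firms would therefore face a convex program. Even so, with ties broken toward higher performance, every nonempty compact subset of $\mathbb R^n$ is homeomorphic to the Pareto set of a game with $n$ specialists.

The same construction yields a **complexity dichotomy** for explicitly tabulated games. The bargain that is best for the generalist is easy to compute. For each of the other solutions of LKH, deciding whether it leads the generalist to the top performance level is $\exists\mathbb R$-hard, and so NP-hard. These solutions can also require shares that have no expression in radicals.

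Finally, we keep the quadratic costs of LKH and let revenue arrive at performance milestones. Deciding whether a **mutually beneficial bargain** exists is then weakly NP-hard, even if all specialists but one are identical up to market size.

### 1.1 Related Work

**Fine-tuning games.** The game of [1] is a sequential form of double-sided moral hazard [2]. Later work uses related models to study regulation and safety investment [3, 4, 5]. We know of no earlier hardness or universality result for it.

**Complexity of contracts.** Optimal contracts are hard to compute when rewards are combinatorial [6], when activities share capacity constraints [7], or when several principals contract jointly [8]. In those settings it is hard to maximize the profit of the party offering the contract. In our convex games the generalist's optimum is easy, and hardness appears once the objective gives weight to a specialist.

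**Equal-revenue instances.** Our construction starts from a response curve along which royalty income is constant. Such curves are a standard source of lower bounds for linear contracts [9]. Peng and Tang [10] use a continuous version and recover the cost function from the response, as we do. Dütting, Feldman, Gal-Tzur and Rubinstein [11] perturb equal-revenue instances to obtain query lower bounds. Our contribution is to encode an arbitrary system of separable inequalities in the generalist's incentives while keeping all costs jointly convex and monotone.

**Universality.** Comparable theorems are known for competitive equilibrium prices [12] and mixed Nash equilibria [13], and several problems about Nash equilibria are $\exists\mathbb R$-complete [14]. Our games use no mixed strategies, and the specialists interact through a single number.

## 2 A Model of Fine-Tuning

We use the multi-specialist game of [1, Section 4].

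**The game.** The players are a generalist $G$ and specialists $D_1,\dots,D_n$.

1. The players agree on a bargain $\delta\in[0,1]^n$.
2. $G$ chooses a base performance $a\ge0$, written $\alpha_0$ in [1], at cost $\phi_0(a)$.
3. Each $D_i$ chooses a performance $\alpha_i\ge a$ at cost $\phi_i(\alpha_i;a)$.

Domain $i$ earns $r_i(\alpha_i)$, where $r_i$ is nondecreasing. The utilities are
$$U_G=\sum_i\delta_ir_i(\alpha_i)-\phi_0(a),\qquad U_i=(1-\delta_i)r_i(\alpha_i)-\phi_i(\alpha_i;a).$$
Disagreement pays zero. In all our games $\phi_i(a;a)=0$, so no specialist gains by abstaining.

**Equilibrium.** Play is subgame perfect. An indifferent player stays in the deal and chooses the higher performance. Let $R_i(a,t)$ be the performance chosen by $D_i$ when $\delta_i=t$. The generalist maximizes
$$P(a,\delta)=\sum_i\delta_i\,r_i\big(R_i(a,\delta_i)\big)-\phi_0(a).$$
A bargain is *Pareto-optimal* if no other bargain raises one player's equilibrium utility without lowering another's.

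**Bargaining solutions.** The *Powerful-$G$* solution maximizes $U_G$. The *six other solutions* of LKH maximize the following objectives.

| Solution | Objective |
|---|---|
| Powerful-$D_i$ | $U_i$ |
| Vertical monopoly | $U_G+\sum_iU_i$ |
| Maximum performance | $\sum_i\alpha_i$ |
| Egalitarian | $\min(U_G,U_1,\dots,U_n)$ |
| Nash | $U_G\prod_iU_i$ |
| Kalai–Smorodinsky | the least ratio of a player's utility to that player's best attainable utility |

LKH define the last solution for two players by equalizing the ratios. We use the usual max–min extension, which agrees with theirs when a Pareto-optimal bargain equalizes the ratios.

**Definition 2.1 (Convex fine-tuning game).** A fine-tuning game is *convex* if $r_i(\alpha)=\alpha$, $\phi_0(a)=c_0a$, and the following hold for every $i$.

- The cost $\phi_i(\alpha;a)$ is jointly convex, nonincreasing in $a$, and zero at $\alpha=a$.
- The marginal cost $\partial_\alpha\phi_i$ increases continuously and strictly from $0$ to $\infty$.
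- The improvement $R_i(a,t)-a$ is nondecreasing in $a$.

In a convex game every specialist has a unique best response and contributes whenever $\delta_i<1$. Every specialist also weakly prefers a larger $a$, so our tie-breaking rule selects the Pareto-dominant equilibrium.

### 2.1 Primer on the Existential Theory of the Reals

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities has a real solution. It contains NP. We use the problem ETR-INV, which is $\exists\mathbb R$-complete [15]. It asks whether a list of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with every variable in $[1/2,2]$.

## 3 Analysis for Convex Costs

Throughout, $I=[1/4,1/2]$, and $\bar\delta=(1/2,\dots,1/2)$ is the equal split.

### 3.1 Pareto-Optimal Bargains

**Theorem 3.1.** *Let $n\ge1$, and let $K\subseteq I^n$ be a closed set containing $\bar\delta$. There is a convex fine-tuning game whose set of Pareto-optimal bargains is exactly $K$.*

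**Corollary 3.1.** *Every nonempty compact subset of $\mathbb R^n$ is homeomorphic to the Pareto set of a convex fine-tuning game with $n$ specialists.*

With one specialist, for example, the Pareto set can be a Cantor set. Convexity of costs therefore cannot replace unimodality of utilities in the interval theorem of LKH. The proofs for this section are in Appendix A.

All our lower bounds for convex games come from one construction. Call $q:I^n\to\mathbb R$ a *test* if $q(\delta)=\sum_iq_i(\delta_i)$, where each $q_i$ is $1$-Lipschitz and $|q_i|\le1$. Every separable quadratic becomes a test after multiplication by a small positive constant.

**Lemma 3.1.** *Fix $0<\eta\le1/25$ and a finite or countable list of tests. Let $K$ be the set of points of $I^n$ at which every test is nonpositive, and let $\Omega=\eta^2+(n-1)\eta$. There is a convex fine-tuning game with the following properties.*

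1. *If $\delta\in K$, then $G$ chooses $a=1$, every $U_i\ge1/2$, and $U_G\ge9\Omega/16$. On $K$, $U_i$ is a strictly decreasing function of $\delta_i$ alone, and $U_G$ is a sum of strictly increasing functions of $\delta_1,\dots,\delta_n$.*
2. *If $\delta\in[0,1]^n\setminus K$, then every best response of $G$ is at most $\eta^2$. Moreover $\alpha_1\le11\eta^2$, and every $\alpha_i\le11\eta$.*
3. *At every bargain, $0\le U_i\le11$ and $0\le U_G\le3\Omega/2$. If $\bar\delta\in K$, then $\bar\delta$ maximizes $U_G$.*
4. *If the list is finite, $\delta$ is interior to $I^n$, and every test is negative at $\delta$, then $a=1$ is the unique best response of $G$.*

The idea is as follows. For shares in $I$, specialist $i$ raises performance from $a$ to about $2a/\delta_i$. The generalist collects about $2a$ from each domain and pays $2na$, so it is almost indifferent among all levels in $[0,1]$. The specialists strongly prefer $a=1$.

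We assign a low level $b_j$ to the $j$th test. We then perturb the specialists' costs at $b_j$ so that the generalist's gain from stopping there is proportional to the value of that test. The perturbations would destroy convexity. We restore it by adding curvature to the specialists' responses at shares above $1/2$, which leaves the generalist's payoff on $I^n$ unchanged.

### 3.2 Bargaining Solutions

**Proposition 3.1.** *Consider the game of Lemma 3.1 with $n\ge2$ and $K\neq\emptyset$. Let $f$ be the objective of any of the six other solutions. Then $f(\delta')\le22\eta f(\delta)$ for all $\delta\in K$ and $\delta'\notin K$. All six solutions exist and lie in $K$.*

Taking $K$ to be a single point prescribes all six solutions at once.

## 4 The Complexity of Bargaining

To discuss algorithms we need finitely described games. The response $R_i(a,\cdot)$ inverts the marginal cost, so it determines the cost of every performance that $D_i$ might choose. We describe a game by these responses.

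**Definition 4.1 (Tabulated game).** A *tabulated game* is a convex game with rational $c_0>n$ and rational levels $0=a_0<\dots<a_m$, subject to two conditions.

- Each $R_i(a,t)$ is affine in $a$ between consecutive levels and has slope $1$ beyond $a_m$.
- Each royalty curve $t\mapsto tR_i(a_k,t)$ is piecewise quadratic on $[0,1]$, with rational breakpoints and coefficients.

The input lists $c_0$, the levels and the royalty curves. We call $a_m$ the *top level*.

The proofs for this section are in Appendix B.

### 4.1 The Powerful-$G$ Solution

**Proposition 4.1.** *Every tabulated game has a rational Powerful-$G$ solution, which can be found in polynomial time.*

The generalist chooses both $\delta$ and $a$ to maximize the same quantity. It can therefore choose $a$ first, after which the domains separate.

### 4.2 The Other Solutions

**Theorem 4.1.** *Given an instance of ETR-INV and a rational $\eta\in(0,1/25]$, one can construct in polynomial time a tabulated game with top level $1$ such that:*

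- *if the instance is solvable, then at some bargain $a=1$ is the unique best response of $G$;*
- *otherwise, at every bargain, every best response of $G$ is at most $\eta^2$.*

Neither case depends on how ties are broken.

**Corollary 4.1.** *The following hold for tabulated games.*

1. *Deciding whether some bargain leads $G$ to the top level is $\exists\mathbb R$-complete.*
2. *For each of the six other solutions, deciding whether it leads $G$ to the top level is $\exists\mathbb R$-hard.*
3. *For each of these except Kalai–Smorodinsky, approximating the optimal value within any factor, given in binary, is $\exists\mathbb R$-hard.*
4. *The same inapproximability holds for every weighted average of utilities that puts total weight at least a fixed $\Lambda>0$ on the specialists.*

LKH propose to trace the Pareto set by maximizing weighted averages of utilities. In tabulated games this problem is easy when all weight is on the generalist, and it is hard once any fixed fraction moves to the specialists.

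Closed forms fail without any complexity assumption.

**Corollary 4.2.** *For every real algebraic number $\xi\in I$, there is a tabulated game in which the six other solutions are unique, coincide, and have $\delta_1=\xi$. In particular, they need not be expressible in radicals.*

NP-hardness persists if the generalist accepts slightly suboptimal choices.

**Proposition 4.2.** *Fix a rational $\eta\in(0,1/25]$. For tabulated games with top level $a_m=1$, it is NP-hard to distinguish these cases:*

- *at some bargain, $a=1$ is the unique best response of $G$;*
- *at every bargain, every $a$ whose payoff to $G$ is within $\eta^4/(10^6m^4)$ of the optimum satisfies $a\le2\eta^2$.*

## 5 Analysis for Quadratic Costs

We now return to the costs that LKH solve, $\phi_0(a)=c_0a^2$ and $\phi_i(\alpha;a)=c_i(\alpha-a)^2$. We change only the revenue.

**Theorem 5.1.** *Consider games with quadratic costs in which each $r_i$ is a nondecreasing step function with at most three steps. Given such a game and a rational $\eta\in(0,1]$, with all numbers in binary, it is NP-hard to distinguish these cases:*

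- *some bargain gives every player positive utility and has total utility at least $3/4$;*
- *every bargain gives some specialist zero utility and has total utility at most $\eta$.*

*This holds even if all specialists but one have the same revenue and cost functions up to a scale factor. Under the Exponential Time Hypothesis, no algorithm distinguishes the cases in time $2^{o(n)}$ times a polynomial in the input length.*

The egalitarian and Nash values are positive in the first case and zero in the second. Unless $\mathrm P=\mathrm{NP}$, neither they nor the vertical monopoly value can be approximated in polynomial time within any factor given in binary.

The proof, in Appendix C, reduces from Partition. Two royalty rates are nearly equally lucrative for the generalist. If too much of the market pays the lower rate, the generalist prefers to build nothing. If too much pays the higher rate, it prefers to collect royalties on a cheap model. It builds the good model only when the market is divided exactly in half.

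## 6 Discussion

In both constructions the difficulty is to keep the generalist from stopping early. Each level at which it could stop imposes a joint constraint on all the shares. A powerful generalist satisfies these constraints automatically, while any other solution must enforce them.

These are worst-case results, and our games leave the generalist nearly indifferent among very different investments. Proposition 4.2 allows an inverse-polynomial tolerance, but we prove nothing for a constant tolerance. Theorem 5.1 establishes only weak NP-hardness. None of our lower bounds applies when revenue equals performance and costs also depend only on the improvement.

### 6.1 Conclusion

Convexity and monotonicity do not suffice to extend the Pareto characterization or the closed forms of LKH. Among their solutions, only Powerful-$G$ remains tractable for all tabulated games, unless $\mathrm P=\exists\mathbb R$. Positive results will need other structure. Concave revenue with quadratic costs is a natural case that we leave open.

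## A Section 3 Materials

### A.1 Proof of Lemma 3.1

Put the $n$ *box tests* $(\delta_j-\frac14)(\delta_j-\frac12)$ at the front of the list. They are nonpositive on $I^n$ and negative in its interior, so they change neither $K$ nor the hypothesis of property 4. Write the $j$th test as $q_j(\delta)=\sum_iq_{ij}(\delta_i)$.

**Step 1: The responses.** Define three continuous functions of $t\le1$:

| | $t\le\frac14$ | $\frac14\le t\le\frac12$ | $\frac12\le t\le\frac34$ | $\frac34\le t\le1$ |
|---|---|---|---|---|
| $\rho(t)$ | $8$ | $2/t$ | $10-12t$ | $1$ |
| $\beta(t)$ | $0$ | $0$ | $4t-2$ | $4-4t$ |
| $w(t)$ | $\frac52-t$ | $\frac52-t$ | $5-6t$ | $2-2t$ |

Negative values of $t$ serve only to define costs at high performance. Let $\theta=\eta^2$, $\omega_1=\theta$, and $\omega_i=\eta$ for $i\ge2$, so that $\sum_i\omega_i=\Omega$. With $j$ ranging over the indices of the list, set
$$b_j=\theta\Big(1-\frac1j\Big),\qquad \varepsilon_j=\frac{\theta}{1000j^4},\qquad u(a)=\sum_{j\ge2}\frac{\min(a,b_j)}{j^2}.$$
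The function $u$ is concave, vanishes at $0$, has slopes in $[0,1]$, and is constant for $a\ge\theta$. Its slope drops by $1/j^2$ at $b_j$ for $j\ge2$.

Let $\pi_{ij}(t)=q_{ij}(t)/t$ on $I$. Extend $\pi_{ij}$ linearly to the value $0$ at $t=0$ and at $t=3/4$, and let it vanish outside $[0,3/4]$. Then $|\pi_{ij}|\le4$, and $\pi_{ij}$ is $20$-Lipschitz.

Set $\Psi_i(b_j,t)=\varepsilon_j\pi_{ij}(t)$ and $\Psi_i(1,t)=0$. If the list is infinite, also set $\Psi_i(\theta,t)=0$. Interpolate linearly in $a\in[0,1]$. The result is continuous and satisfies two bounds.

- **(B1)** $|\Psi_i|\le\theta/2$, and $\Psi_i$ is $\theta/2$-Lipschitz in $t$. Hence $t\Psi_i(a,t)$ is $\theta$-Lipschitz in $t\in[0,1]$.
- **(B2)** On the segment that starts at $b_j$, $|\partial_a\Psi_i|\le16/(1000j^2)$. Indeed, the segment has length at least $\theta/(2j^2)$, and $\Psi_i$ changes along it by at most $8\varepsilon_j$.

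For $a\in[0,1]$, define
$$R_i(a,t)=a\rho(t)+u(a)\beta(t)+\omega_iw(t)+\Psi_i(a,t).$$
For $a>1$, define $R_i(a,t)=R_i(1,t)+a-1$. Let $V_i(a,t)=\int_t^1R_i(a,x)\,dx$.

**Step 2: Three properties of the responses.**

*(i) $R_i(a,1)=a$, and $R_i$ decreases in $t$ at rate at least $\theta/2$.* Since $u(a)\le a$, the function $a\rho+u(a)\beta$ is nonincreasing in $t$. The term $\omega_iw$ has slope at most $-\theta$. Now apply (B1).

*(ii) Every slope of $R_i$ in $a$ is at least $1$.* It suffices to show that $\rho+\partial_a\Psi_i\ge1$. For $t\ge3/4$ this is an equality. For $t\le1/2$ it follows from $\rho\ge4$ and (B2). In between, the left side is affine in $t$.

*(iii) $V_i$ is concave in $a$.* The function $V_i(\cdot,t)$ is continuous and is affine between consecutive nodes, so we check its change of slope at each node.

At $b_j$ with $j\ge2$, the term involving $u$ changes the slope by $-j^{-2}\int_t^1\beta$. If $t\ge3/4$, then $\Psi_i$ contributes nothing. If $t<3/4$, then $\int_t^1\beta\ge1/8$. By (B2), the contribution of $\Psi_i$ is then at most
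$$\frac34\cdot\frac{16}{1000}\Big(\frac1{(j-1)^2}+\frac1{j^2}\Big)\le\frac{0.06}{j^2}<\frac1{8j^2}.$$

If the list is infinite, the slopes of $u$ and $\Psi_i$ tend to zero as $a\uparrow\theta$, so there is no change of slope at $\theta$. At $a=1$ the left slope is at least $1-t$ by (ii), and the right slope equals $1-t$. This proves (iii).

**Step 3: The costs.** Let $\phi_0(a)=2na$. For $\alpha\ge a$, let
$$\phi_i(\alpha;a)=\max_{t\le1}\big[(1-t)\alpha-V_i(a,t)\big].$$
The bracket has derivative $R_i(a,t)-\alpha$ in $t$. By (i), its unique maximizer is the $t$ with $R_i(a,t)=\alpha$, and the marginal cost is $1-t$. Thus $\phi_i(a;a)=0$, and the marginal cost increases continuously and strictly from $0$ to $\infty$.

By (iii), $\phi_i$ is a maximum of jointly convex functions. By (ii), it is nonincreasing in $a$. By its definition,
$$(1-t)\alpha-\phi_i(\alpha;a)\le V_i(a,t),$$
with equality exactly when $\alpha=R_i(a,t)$. So $R_i$ is the specialist's best response and $V_i$ is its utility. Property (ii) gives the last condition of Definition 2.1, and the game is convex.

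**Step 4: The generalist's payoff.** For $a>1$, $P$ has slope $\sum_i\delta_i-2n<0$. For $a\in[0,1]$,
$$P(a,\delta)=F(\delta)-\sum_iL(a,\delta_i)+\sum_i\delta_i\Psi_i(a,\delta_i),\tag{1}$$
where
$$F(\delta)=\sum_i\omega_i\delta_iw(\delta_i),\qquad L(a,t)=2a-t\big(a\rho(t)+u(a)\beta(t)\big).$$
We have $L(0,t)=0$ for all $t$, and $L(a,t)=0$ for $t\in I$. On the four pieces of $[0,1]$, the product $t(\rho+\beta)$ equals $8t$, $2$, $8t(1-t)$ and $t(5-4t)$. Each is at most $2$, so $L$ is nonnegative and nondecreasing in $a$.

For $a\in[\theta,1]$, the slope of $L$ is $2-t\rho(t)$. On the four pieces this equals $2-8t$, $0$, $(2t-1)(6t-2)$ and $2-t$. In each case it is at least $2\operatorname{dist}(t,I)$.

Let $\hat\delta$ be the point of $I^n$ nearest to $\delta$. The bound on the slope of $L$, together with (B1), gives
$$P(b_j,\delta)-P(1,\delta)\ \ge\ \varepsilon_jq_j(\hat\delta)+\big(2(1-\theta)-\theta\big)\|\delta-\hat\delta\|_1\ \ge\ \varepsilon_jq_j(\hat\delta)+\|\delta-\hat\delta\|_1.\tag{2}$$
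For $\delta\in I^n$, equality holds throughout. In that case $P(\cdot,\delta)-F(\delta)$ linearly interpolates the values $\varepsilon_jq_j(\delta)$ at the $b_j$ and the value $0$ at the remaining nodes.

**Step 5: The four properties.** Suppose $\delta\in K$. The interpolation shows that $a=1$ is the largest best response. It is the only one under the hypothesis of property 4.

At $a=1$ we have $U_i=V_i(1,\delta_i)$. Since $R_i(1,\cdot)\ge1$, this is strictly decreasing in $\delta_i$ and at least $1/2$. Also $U_G=F(\delta)$, and $tw(t)$ increases strictly from $9/16$ to $1$ on $I$. This proves properties 1 and 4.

Suppose $\delta\notin K$. If $\delta\in I^n$, some test is positive at $\delta$. If $\delta\notin I^n$, some box test vanishes at $\hat\delta\ne\delta$. In either case (2) shows that $a=1$ is not optimal. Since $P$ is affine on $[\theta,1]$, every best response is at most $\theta$. For $a,t\in[0,1]$ we have
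$$R_i(a,t)\le8a+3\omega_i,$$
so $\alpha_i\le11\omega_i$. This proves property 2.

The same bound gives $U_i\le11$ at every bargain. Every player can secure nonnegative utility by investing nothing. Direct differentiation shows that $tw(t)\le1-|t-\frac12|$ on $[0,1]$. Then (1) and (B1) give $U_G\le\Omega+n\theta/2\le3\Omega/2$.

Finally, suppose $\bar\delta\in K$. Then $\sum_i\frac12\Psi_i(a,\frac12)\le0$ for all $a\in[0,1]$. By (1) and (B1),
$$P(a,\delta)\le\sum_i\omega_i\big(1-|\delta_i-\tfrac12|\big)+\theta\|\delta-\bar\delta\|_1\le\Omega=U_G(\bar\delta).$$
This proves property 3. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.1

Consider the open balls with rational center $c$ and rational radius $s$ that are disjoint from $K$. For each, take as a test a small positive multiple of $s^2-\|\delta-c\|_2^2$. These balls cover the complement of $K$, so the tests define exactly $K$. Apply Lemma 3.1 with $\eta=1/25$.

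If $\delta\notin K$, then $U_i(\delta)\le11\eta<1/2\le U_i(\bar\delta)$ for all $i$, and $U_G(\delta)\le U_G(\bar\delta)$. So $\bar\delta$ dominates $\delta$. It also dominates disagreement.

Now let $\delta\in K$, and suppose that $\delta'\ne\delta$ leaves no specialist worse off. Then every $U_i(\delta')\ge1/2$, so $\delta'\in K$. By property 1, $\delta'_i\le\delta_i$ for all $i$, and therefore $U_G(\delta')<U_G(\delta)$. Thus $\delta$ is Pareto-optimal, which proves the theorem.

For the corollary, enclose the given compact set in a closed ball whose boundary contains one of its points. There is a homeomorphism from that ball onto $I^n$ that sends this point to $\bar\delta$. Apply the theorem to the image of the set. ∎

### A.3 Proof of Proposition 3.1

Lemma 3.1 gives the following bounds. We use that $U_i\le\alpha_i$, that total utility is at most total revenue, and that $\Omega\ge\eta$ when $n\ge2$.

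| Objective | On $K$, at least | Off $K$, at most |
|---|---|---|
| Powerful-$D_i$ | $1/2$ | $11\eta$ |
| Vertical monopoly | $n/2$ | $11n\eta$ |
| Maximum performance | $n$ | $11n\eta$ |
| Egalitarian | $\eta/2$ | $11\eta^2$ |
| Nash | $\frac{9\Omega}{16}2^{-n}$ | $\frac{3\Omega}{2}\eta(11\eta)^n$ |
| Kalai–Smorodinsky | $1/22$ | $22\eta^2$ |

For the last row, each specialist's best attainable utility lies in $[1/2,11]$ because $K\ne\emptyset$. The generalist's ratio on $K$ is at least $3/8$. The first five rows remain valid when $K$ is empty.

In each row the upper bound is at most $22\eta<1$ times the lower bound. The set $K$ is compact and the objectives are continuous on it, so their maxima are attained there. ∎

## B Section 4 Materials

If the list of tests is finite and consists of rational separable quadratics, and $\eta$ is rational, then the game of Lemma 3.1 is tabulated. Its levels are the $b_j$ and $1$. The functions $t\rho(t)$, $t\beta(t)$, $tw(t)$ and $t\pi_{ij}(t)$ are quadratic on each of the four pieces, so the table can be written in polynomial time.

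### B.1 Proof of Proposition 4.1

The payoff $P(\cdot,\delta)$ is affine between levels and decreasing beyond $a_m$. Hence
$$\max_\delta U_G(\delta)=\max_\delta\max_kP(a_k,\delta)=\max_k\Big[\sum_i\max_{t\in[0,1]}tR_i(a_k,t)-c_0a_k\Big].$$
Each inner maximum is attained at a breakpoint, an endpoint, or the vertex of a quadratic piece. All of these are rational. The inner maximizers for the best $k$ form a Powerful-$G$ solution. ∎

### B.2 Proof of Theorem 4.1

Replace each equation $xy=1$ by the two equations $2v=x+y$ and $4v^2-x^2-y^2=2$, where $v\in[1/2,2]$ is a new variable. This gives an equivalent system $p_1=\dots=p_M=0$ of separable integer quadratics on $[1/2,2]^N$. We may assume $N\ge2$.

To remove the dependence on ties, we use repeated squaring, as in [14]. We need the following case of [16, Theorem 1]. Let an integer polynomial have degree at most $4$ and coefficients bounded in absolute value by $C\ge6N$. Then its minimum on $[1/2,2]^N$ is either zero or at least
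$$\big(2^{4-N/2}\,C\,4^N\big)^{-N8^N}$$
in absolute value.

Apply this to $\sum_kp_k^2$. We can compute a polynomially bounded integer $E$ such that, if the system is unsolvable, then $\max_k|p_k|>2^{-2^E}$ throughout the box. Add variables $e_0,\dots,e_E\in[0,1/2]$, and consider the inequalities
$$e_{l+1}\le e_l^2\quad(0\le l<E),\qquad -e_E\le p_k\le e_E\quad(1\le k\le M).$$
They force $e_E\le2^{-2^E}$, so they are infeasible if the system is unsolvable.

If the system is solvable, take $e_0=1/4$ and $e_{l+1}=e_l^2/2$. Take an interior point of the box close enough to a solution. Every inequality then holds strictly.

Map the range of each variable affinely onto $I$, and scale the inequalities to obtain tests. Apply Lemma 3.1. Properties 4 and 2 give the two cases. ∎

### B.3 Proof of Corollary 4.1

A bargain leads $G$ to the top level exactly when $P(a_m,\delta)\ge P(a_k,\delta)$ for all $k$. With a variable for the value of each royalty curve, this is an existential formula of polynomial size. Together with Theorem 4.1, this proves part 1.

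In the games of Theorem 4.1, $K$ is nonempty exactly when the instance is solvable. Part 2 follows from Proposition 3.1.

The first five rows of the table in Appendix A.3 give explicit thresholds for the solvable and unsolvable cases. They differ by a factor of at least $1/(22\eta)$. To exclude approximation within a factor $\Gamma$, choose $22\eta<\Gamma^{-2}$. This proves part 3.

A weighted average as in part 4 is at least $\Lambda/2$ on $K$ and at most $11n\eta$ off $K$. Since $n$ does not depend on $\eta$, we may choose $22n\eta<\Lambda\Gamma^{-2}$. ∎

### B.4 Proof of Corollary 4.2

Let $\sum_{k=0}^df_kx^k$ be the minimal polynomial of $\xi$. Choose a closed rational interval $J$ containing $\xi$ and no other root. Use variables $x_1\in I$ and $x_2,\dots,x_d,v_1,\dots,v_d\in[0,1]$, subject to
$$x_1\in J,\qquad 2v_k=x_k+x_1\ \ (k\le d),\qquad 2x_{k+1}=4v_k^2-x_k^2-x_1^2\ \ (k<d),\qquad f_0+\sum_{k=1}^df_kx_k=0.$$
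These constraints force $x_k=x_1^k$ and then $x_1=\xi$. They have exactly one solution.

Set $\delta_1=x_1$, and map the other variables affinely onto $I$. Write each constraint as two tests. Then $K$ is a single point with first coordinate $\xi$, and Proposition 3.1 applies. For the last claim, take $\xi$ to be a rational translate of a real root of $x^5-4x+2$, whose Galois group is $S_5$. ∎

### B.5 Proof of Proposition 4.2

Take a 3SAT formula whose clauses each involve distinct variables. Put $x_i=4\delta_i-1\in[0,1]$, and give the literals the values $x_i$ and $1-x_i$. Use the tests
$$\tfrac1{10}\big(x_i(1-x_i)-\tfrac1{10}\big)\qquad\text{and}\qquad\tfrac1{10}\big(\tfrac23-l_1-l_2-l_3\big),$$
one for each variable and one for each clause with literals $l_1,l_2,l_3$. Including the box tests, let there be $m$ tests.

If the formula is satisfiable, all tests are negative at an interior point near a satisfying assignment. Property 4 of Lemma 3.1 then gives the first case.

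Suppose the formula is unsatisfiable. At any point of $I^n$, either some $x_i\in[1/5,4/5]$, or rounding produces a violated clause whose literals sum to at most $3/5$. In both cases some test is at least $1/200$.

Let $\kappa=\varepsilon_m/200$. By (2), $P(1,\delta)\le\max_aP(a,\delta)-\kappa$ at every bargain. Since $P$ is affine on $[\theta,1]$ and decreasing afterward, every $a>2\theta$ falls short of the optimum by at least $\kappa\theta$. Finally, $\kappa\theta>\eta^4/(10^6m^4)$. ∎

## C Section 5 Materials

### C.1 Proof of Theorem 5.1

Take a Partition instance with positive integers $z_1,\dots,z_n$ and sum $Z$. Let $\mu_i=z_i/Z$, and call $\sum_{i\in X}\mu_i$ the *weight* of a set $X$. If there is no equal partition, every weight differs from $1/2$ by at least $1/(2Z)$.

**The game.** Define
$$v=5+\frac\eta{14},\qquad d_1=1-\frac3v,\qquad d_2=\frac45,\qquad \lambda=(5+v)d_1-4=\frac{(v-5)(v+3)}v,$$
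$$A=\frac{2\lambda}{d_2-d_1},\qquad B=Ad_2-\lambda=\frac{A(d_1+d_2)}2.$$
Then $2/5<d_1<1/2$, $0<\lambda\le\eta/7$, and $3A/5\le B\le A\le\eta$. Next define
$$\sigma=\frac\lambda{8Z},\qquad \ell=\frac\sigma{10},\qquad T=\frac{10}{B\ell},\qquad \tau=\frac{\sigma\ell}{20},\qquad H=BT^2-4-B-\frac\lambda2+\sigma.$$
Here $\ell<1/100$, $T>1000$, $B(T-1)^2>12$ and $H>1$.

The generalist's cost is $Ba^2$. There are $n$ *ordinary* specialists, with
$$r_i(\alpha)=\mu_i\big(A\,\mathbf 1[\alpha\ge1]+5\cdot\mathbf 1[\alpha\ge T+\ell]+v\,\mathbf 1[\alpha\ge T+2\ell]\big),\qquad \phi_i(\alpha;a)=\frac{\mu_i}{\ell^2}(\alpha-a)^2.$$
We call $T+\ell$ and $T+2\ell$ the first and second *milestones*. One further specialist, the *anchor*, has revenue $H\,\mathbf 1[\alpha\ge T]$ and cost $H(\alpha-a)^2/\tau^2$. All these numbers have polynomial length.

Fix a bargain, and write $P(a)$ for $P(a,\delta)$.

**Levels below $T-\tau$.** The ordinary domains together earn at most $12$. An ordinary specialist improves performance by less than $4\ell$, and by at most $\ell$ to earn the step $A$ alone. The anchor improves performance by at most $\tau$. It follows that $P(0)=0$ and $P(1)=A\sum_i\mu_i\delta_i-B$, and we have three bounds.

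- If $a<1-\ell$, there is no revenue, so $P(a)\le0$.
- If $1-\ell\le a\le2$, then $P(a)\le P(1)+2B\ell\le P(1)+\sigma/5$.
- If $2<a<T-\tau$, then $P(a)<0$. Below $T-3\ell$ revenue is at most $A<4B$, and from there on it is at most $12<B(T-1)^2$.

**Levels from $T-\tau$ upward.** Write $a=T+y\ell$ and $y_+=\max(y,0)$. Since $y\ge-\sigma/20$,
$$Ba^2\ge BT^2+20y\ge BT^2+20y_+-\sigma.\tag{3}$$
Let $X$ be the set of ordinary specialists who reach the second milestone, and let $x$ be its weight. For $i\in X$, comparison with stopping at $\max(a,T+\ell)$ gives
$$(1-\delta_i)v\ge(2-y)_+^2-(1-y)_+^2\ge3-2y_+.$$
Hence
$$\delta_i\le d_1+\tfrac25y_+\qquad(i\in X).\tag{4}$$
Similarly, a specialist who reaches only the first milestone has $5(1-\delta_i)\ge(1-y)_+^2\ge1-2y_+$, and so $\delta_i\le d_2+\frac25y_+$.

Let $\mu_ih_i$ be the royalty that $G$ receives from the milestones of domain $i$. For $i\in X$,
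$$h_i\le4+\lambda+5y_+,\qquad h_i+A\delta_i\le4+\lambda+Ad_1+5y_+.$$
For every other ordinary specialist,
$$h_i\le4+5y_+,\qquad h_i+A\delta_i\le4+Ad_2+5y_+.$$
Summing, and using $A(d_2-d_1)=2\lambda$, we obtain
$$\sum_i\mu_ih_i\le4+\lambda x+5y_+,\qquad \sum_i\mu_i(h_i+A\delta_i)\le4+B+\lambda-\lambda x+5y_+.$$
The anchor pays at most $H$. With (3), these bounds give
$$P(a)-P(0)\le\lambda\big(\tfrac12-x\big)+2\sigma,\qquad P(a)-P(1)\le\lambda\big(x-\tfrac12\big)+2\sigma.\tag{5}$$

**If there is no equal partition.** Then $\lambda|x-\frac12|\ge4\sigma$, so one of the bounds in (5) is negative. No $a\ge T-\tau$ is optimal, and $G$ chooses $a\le2$. The anchor's utility is zero. Total utility is at most total revenue, which is at most $A\le\eta$.

**If there is an equal partition.** Set $\delta_i=d_1$ on one half and $\delta_i=d_2$ on the other. For the anchor, set $\delta_{n+1}=1-\sigma/(4H)$.

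Consider $a=T$. Measure an ordinary specialist's gains per unit of $\mu_i$, relative to making no improvement. At share $d_1$, both milestones yield $15/v-1\ge3/2$, so the specialist takes the second. At share $d_2$, the first milestone yields $0$ and the second yields a loss, so the specialist takes the first. Therefore
$$P(T)=4+\frac\lambda2+B+H-\frac\sigma4-BT^2=\frac{3\sigma}4.$$
Every other level is strictly worse for $G$.

- If $a<T-\tau$, then $P(a)\le\sigma/5$, because $P(1)=0$.
- If $T-\tau\le a<T$, nobody takes the second milestone, and specialists at share $d_2$ take neither. Milestone royalties fall from more than $4$ to at most $5/4$. By (3), cost falls by at most $\sigma$.
- If $a>T$, cost rises. Royalties rise only if a specialist at share $d_2$ takes the second milestone. By (4) this requires $y\ge3/4$. Cost then rises by at least $15$, which exceeds all ordinary revenue.

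So $G$ chooses $T$ and earns $3\sigma/4>0$. The anchor earns $\sigma/4>0$, and each ordinary specialist earns at least $\mu_i(1-\delta_i)A>0$. The specialists at share $d_1$ together earn at least $3/4$.

The reduction uses $n+1$ specialists. Under the Exponential Time Hypothesis, Partition on $n$ items cannot be solved in time $2^{o(n)}$ times a polynomial in the input length [17]. This gives the last claim. ∎
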